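\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp rates of convergence to the error floor for inexact Stochastic Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When Stochastic Dual Dynamic Programming (SDDP) is applied to a multistage stochastic linear program and its subproblems are solved with bounded errors, convergence is only guaranteed up to an error floor $F$. We determine how many iterations it takes to come within $\eta\ll F$ of this floor, and find that the answer is not the same for the lower bound and for the policy. Consider $T$ stages, state sets of diameter $D$ in $\R^n$, $n\ge2$, and $L$-Lipschitz cuts and cost-to-go functions, and let $\Lambda=TLD/\eta$. For $T\ge4$, the worst-case expected number of iterations that miss the floor by more than $\eta$ is of order $T\Lambda^{n/2}\sqrt{F/\eta}$ for the lower bound and $T\Lambda^{n/2}F/\eta$ for the policy. The upper and lower estimates agree up to a factor $C^n$ with $C$ absolute. Thus the exponents of $1/\eta$ are $(n+1)/2$ and $(n+2)/2$, whereas the earlier bound polynomial in $T$ has exponent $n+1$. We also show that convergence to the floor requires neither basic solutions nor bounded multipliers.
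\end{abstract}

\maketitle

\section{Introduction}

SDDP \cite{PP} solves multistage stochastic linear programs by building polyhedral lower models of the cost-to-go functions along sampled scenarios; see \cite{PG} for its convergence and \cite{FR} for a survey. Extending the two-stage method of \cite{ZPR}, Guigues \cite{G18,G20} introduced ISDDP-LP, in which forward problems are solved to accuracy $\bar\delta$ and backward problems to accuracy $\bar\varepsilon$. His main theorems \cite[Theorems 3.2 and 4.1]{G18} assume basic solutions. They state that, in the limit, the lower bound is within $\bar\delta T+\bar\varepsilon(T-1)$ of the optimal value and, for deterministic problems, the upper bound is within $(\bar\delta+\bar\varepsilon)T(T+1)/2$. They give no rate.

Iteration bounds for SDDP were later proved by Lan \cite{Lan}, Zhang and Sun \cite{ZS}, and Forcier and Lecl\`ere \cite{FL}. For states in $\R^n$ they grow at least like the $n$th power of the inverse accuracy, and under random sampling they are exponential in $T$. For exact cuts and convex problems, \cite{ZS} gives a lower estimate with exponent $n/2-1$. The bounds of \cite{BG,BGLM} do not depend on $n$, but rely on strong convexity or regularization and are at least exponential in $T$.

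The closest earlier result is due to Lecl\`ere \cite[Theorem 3.5]{Lec}. He shows that the expected number of iterations whose optimality gap exceeds the sum of the tolerances by more than $\eta$ is at most
\begin{equation}\label{lec}
2T\,\frac{M_0}{\eta}\,(1+8\Lambda)^n,\qquad \Lambda=\frac{TLD}{\eta}.
\end{equation}
Here $L$ is a Lipschitz constant for the cuts, $D$ bounds the diameters of the state sets, and $M_0$ bounds the error of the initial models. In particular the floor is linear in $T$. His theorem also covers nonconvex cuts.

We find the true order of this number for ISDDP-LP. Let $\delta_t,\varepsilon_t$ be the forward and backward tolerances of stage $t$, and let $F=\sum_{t=1}^{T-1}(\delta_t+\varepsilon_{t+1})$. Our results are as follows.

\begin{itemize}
\item[(A)] The limiting error is at most $F$ for the lower bound and $F+\delta_T$ for the gap, for arbitrary feasible approximate solutions (Theorem \ref{limit}). The slopes of the cuts may be unbounded, a case excluded in \cite{G18,G20,Lec}. Both constants are attained.
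\item[(B)] Let $\eta\le F\le TLD$ and $n\ge3$. The expected numbers of iterations that exceed these two floors by more than $\eta$ are at most
\begin{equation}\label{rates}
C^n\,T\Lambda^{n/2}\sqrt{F/\eta}\qquad\text{and}\qquad C^n\,T\Lambda^{n/2}\,F/\eta,
\end{equation}
respectively, where $C$ is absolute (Theorem \ref{main}, which also covers $n=1,2$). These bounds depend neither on the number of scenarios nor on $M_0$.
\item[(C)] For small $\eta$, both bounds are attained up to the value of $C$, simultaneously in $T$, $L$, $D$, $F$ and $\eta$ (Theorem \ref{sharp}). In the worst case the policy therefore approaches its floor strictly more slowly than the lower bound does.
\end{itemize}

The factor $\Lambda^{n/2}$ is the classical number of affine pieces needed to approximate a convex function to accuracy $\eta/T$ \cite{Dud}. The factors $\sqrt{F/\eta}$ and $F/\eta$ are the price of inexactness. They are invisible if one only asks for a fixed multiple of the floor, such as $2F$.

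Three ideas are borrowed. Writing the gap as an expected sum of Bellman residuals is due to \cite{EMGM} and, for SDDP, to \cite{Lec}. Pairing a cap of a convex body with a dual cap through the Mahler volume comes from polytope approximation \cite{AAFM,AFM}. Hard instances built on separated points of a sphere appear in \cite{ZS}. What we add for (B) is a count of the cuts made in a thin layer far below the function, and a reduction of the error of the lower bound to such cuts.

Section \ref{count} contains this count. Section \ref{sddp} describes and analyses the algorithm, and Section \ref{worst} gives the worst-case instances. The longest construction is in the Appendix.

\section{Counting inexact cuts for a convex function}\label{count}

Norms are Euclidean, $|S|$ is the volume of $S$, and $\kappa_n$ is the volume of the unit ball of $\R^n$. Let $S\subset\R^n$ be compact and convex with $0$ in its interior, and let $S^\circ=\{y:\ip gy\le1\ \forall g\in S\}$. There is an absolute constant $c_0>0$ such that
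\begin{equation}\label{BM}
|S|\,|S^\circ|\ge c_0^n\kappa_n^2 .
\end{equation}
For symmetric $S$ this is the Bourgain--Milman theorem \cite{BM}. The general case follows from $(S-S)^\circ\subset S^\circ$ and the Rogers--Shephard bound $|S-S|\le4^n|S|$ \cite{RS}.

In the next proposition $w_k$ plays the role of the value of the model at trial point $x_k$. These values lie in a layer of thickness $a$ at depth at most $b$ below the function, and each cut gains at least $d$.

\begin{prop}\label{layer}
Let $X\subset\R^n$ have diameter at most $D$, and let $\Q:\R^n\to\R$ be convex and $L$-Lipschitz. Let $0<d\le a\le b$ and $d\le4LD$. Suppose that points $(x_k,w_k)\in X\times\R$ and affine functions $\C_k$, $k=1,\dots,N$, satisfy
\begin{itemize}
\item[(a)] $\|\nabla\C_k\|\le L$ and $\C_k\le\Q$ on $X$;
\item[(b)] $b-a\le\Q(x_k)-w_k\le b$;
\item[(c)] $\C_k(x_k)\ge w_k+d$, and $\C_k(x_j)\le w_j$ for all $j>k$.
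\end{itemize}
Then, for an absolute constant $C_0$,
\[
N\le C_0^n\,\frac{\sqrt{ab}}{d}\Big(\frac{LD}{d}\Big)^{n/2}.
\]
\end{prop}

\begin{proof}
After lowering $\C_k$ we may assume $\C_k(x_k)=w_k+d$. For $1\le k\le N+1$ let
\[
\A_k=\{\varphi\text{ affine}:\ \|\nabla\varphi\|\le2L,\ \ \varphi\le\Q\text{ on }X,\ \ \varphi(x_j)\le w_j\text{ for }k\le j\le N\},
\qquad V_k=\sup_{\varphi\in\A_k}\varphi .
\]
The sets $\A_k$ are closed and convex, and they increase with $k$. By (b), every affine minorant of $\Q-b$ on $\R^n$ belongs to $\A_1$. Also $\C_k\in\A_{k+1}$ and $\C_k-d\in\A_k$. Hence
\begin{equation}\label{Vlow}
V_k\ge\max(\Q-b,\ \C_k-d)\quad\text{on }\R^n .
\end{equation}

We tilt each cut slightly towards a tangent of $\Q$. Let $\ell_k$ be an affine minorant of $\Q-b$ that is exact at $x_k$, so that $w_k-a\le\ell_k(x_k)\le w_k$. Put
\[
\tau=\frac{d}{2(a+d)},\qquad H_k=(1-\tau)\C_k+\tau\ell_k,\qquad m_k=H_k(x_k)-w_k .
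\]
Then $H_k\in\A_{k+1}$, $\|\nabla H_k\|\le L$ and $d/2\le m_k\le d$. Define
\[
P_k=\{(x,v):\|x-x_1\|\le5D,\ V_k(x)<v\le H_k(x)\},\qquad P_k^*=\A_{k+1}\setminus\A_k .
\]
We view $P_k^*$ as a subset of $\R^{n+1}$, with slope and intercept as coordinates.

We first bound the total volumes. The sets $P_k$ are disjoint because $H_k\le V_{k+1}$. If $(x,v)\in P_k$, then \eqref{Vlow} gives $\C_k(x)-d<H_k(x)$, that is, $\tau(\C_k-\ell_k)(x)<d$. Therefore
\[
(H_k-\ell_k)(x)<d(1-\tau)/\tau=2a+d\le3a,
\]
and so $\Q(x)-b<v<\Q(x)-b+3a$. The sets $P_k^*$ are also disjoint. Every $\varphi\in P_k^*$ has $\varphi(x_k)>w_k$, hence $-b\le\sup_X(\varphi-\Q)\le0$. For a given slope, this confines the intercept to an interval of length $b$ that does not depend on $k$. Consequently
\begin{equation}\label{totals}
\sum_k|P_k|\le3a\,\kappa_n(5D)^n,\qquad \sum_k|P_k^*|\le b\,\kappa_n(2L)^n .
\end{equation}

Next we bound $|P_k|\,|P_k^*|$ from below. Fix $k$, write $m=m_k$, and set
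\[
S=\{g\in\R^n:\ H_k-m+\ip{g}{\cdot-x_k}\in\A_{k+1}\}.
\]
This compact convex set contains the centered ball of radius $\min(L,m/D)\ge m/(4D)$. Thus $mS^\circ$ lies in the centered ball of radius $4D$. Let $0<\theta<1$.

If $g\in\theta S$, the function $H_k-\theta m+\ip g{\cdot-x_k}$ belongs to $\A_{k+1}$ by convexity, and it exceeds $w_k$ at $x_k$. It therefore belongs to $P_k^*$. Integration over $\theta$ gives $|P_k^*|\ge m|S|/(n+1)$.

Now let $y\in\theta mS^\circ$ and $\varphi\in\A_k$. Write $\varphi=H_k-m-s+\ip g{\cdot-x_k}$ with $s\ge0$. Since $(m\varphi+sH_k)/(m+s)\in\A_{k+1}$, we have $mg/(m+s)\in S$, whence $\ip gy\le\theta(m+s)$. It follows that $(H_k-\varphi)(x_k+y)\ge(1-\theta)m$. So $H_k-V_k\ge(1-\theta)m$ on $x_k+\theta mS^\circ$, a set that lies within distance $5D$ of $x_1$. Integration over $\theta$ gives $|P_k|\ge m^{n+1}|S^\circ|/(n+1)$.

By \eqref{BM}, the Cauchy--Schwarz inequality and \eqref{totals},
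\[
N\,\frac{(d/2)^{(n+2)/2}c_0^{n/2}\kappa_n}{n+1}\le\sum_k\sqrt{|P_k|\,|P_k^*|}\le\sqrt{3ab}\;\kappa_n(10LD)^{n/2}.\qedhere
\]
\end{proof}

\section{Inexact SDDP for linear programs}\label{sddp}

\subsection{Problem, assumptions, and algorithm}

Let $T\ge2$. The decision $z_t=(x_t,y_t)$ of stage $t$ consists of a state $x_t\in\R^n$ and any number of local variables $y_t$. The data of the stage are $\xi_t=(A_t,B_t,b_t,c_t)$. The state $x_0$ and the data $\xi_1$ are deterministic. With $\Q_{T+1}\equiv0$, the dynamic programming equations are
\[
\Q_t(x_{t-1})=\E\Big[\min_{z_t\in Z_t(x_{t-1},\xi_t)}\ip{c_t}{z_t}+\Q_{t+1}(x_t)\Big],\qquad
Z_t(x,\xi_t)=\{z:A_tz+B_tx\ge b_t\}.
\]
The optimal value is $\Q^*=\Q_1(x_0)$. Let $\X_0=\{x_0\}$, and let $\X_t$ be the set of states that feasible decisions can reach at stage $t$. As in \cite{G18}, we assume:
\begin{itemize}
\item[(H1)] $\xi_2,\dots,\xi_T$ are independent and take finitely many values.
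\item[(H2)] $Z_t(x,\xi)$ is nonempty and bounded for all $t$, all $x\in\X_{t-1}$ and all values $\xi$ of $\xi_t$.
\end{itemize}
Each $\X_t$ is then a finite union of polytopes, on which $\Q_{t+1}$ is finite and continuous.

For a node $\nu$ of the scenario tree, we denote by $C(\nu)$ its children, by $p_\nu$ its probability given its parent, and by $\xi_\nu$, $c_\nu$ its data. Given polyhedral models $\Q_t^k$, with $\Q_{T+1}^k\equiv0$, put
\[
\underline{\mathfrak Q}_t^k(x,\xi_t)=\min_{z_t\in Z_t(x,\xi_t)}\ip{c_t}{z_t}+\Q_{t+1}^k(x_t),\qquad
\underline\Q_t^k(x)=\E\big[\underline{\mathfrak Q}_t^k(x,\xi_t)\big].
\]
Fix tolerances $\delta_1,\dots,\delta_T\ge0$ and $\varepsilon_2,\dots,\varepsilon_T\ge0$, and set $\varepsilon_1=0$.

\medskip
\textbf{Step 1: Initialization.} For $t=2,\dots,T$, choose a maximum $\Q_t^0$ of finitely many affine functions with $\Q_t^0\le\Q_t$ on $\X_{t-1}$. Let $k=1$.

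\smallskip
\textbf{Step 2: Forward pass.} The policy of iteration $k$ assigns to each node $\nu$ of stage $t$ a feasible $\delta_t$-optimal solution $z_\nu^k=(x_\nu^k,y_\nu^k)$ of the problem defining $\underline{\mathfrak Q}_t^{k-1}(x,\xi_\nu)$, where $x$ is the state at the parent of $\nu$. Sample a scenario, and let $x_1^k,\dots,x_T^k$ be the states along it. Only the decisions on this scenario have to be computed.

\smallskip
\textbf{Step 3: Backward pass.} For $t=T,\dots,2$ and each value $\xi$ of $\xi_t$, find an affine minorant of $\underline{\mathfrak Q}_t^k(\cdot,\xi)$ on $\X_{t-1}$ whose error at $x_{t-1}^k$ is at most $\varepsilon_t$. Any feasible $\varepsilon_t$-optimal dual solution provides one. Let $\C_t^k$ be the expectation of these minorants, and let $\Q_t^k=\max(\Q_t^{k-1},\C_t^k)$.

\smallskip
\textbf{Step 4.} Increase $k$ by one and return to Step 2.

\medskip
This contains the algorithms IDDP-LP and ISDDP-LP of \cite{G18}, which use affine initial models and basic solutions. Backward induction gives
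\begin{equation}\label{cut}
\Q_t^{k-1}\le\Q_t^k\le\Q_t\ \text{ on }\X_{t-1},\qquad \Q_t^k(x_{t-1}^k)\ge\underline\Q_t^k(x_{t-1}^k)-\varepsilon_t .
\end{equation}
Let $\mathcal F_{k-1}$ be generated by the first $k-1$ iterations and the policies of iterations $1,\dots,k$. Write $\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$. We assume:
\begin{itemize}
\item[(H3)] The scenario of iteration $k$ has the law of $(\xi_2,\dots,\xi_T)$ and is independent of $\mathcal F_{k-1}$.
\end{itemize}

\subsection{Convergence analysis}

The lower bound at iteration $k$ is $\LB_k=\underline\Q_1^{k-1}(x_0)$. Let $\UB_k$ be the expected cost of the policy of iteration $k$, so that $\LB_k\le\Q^*\le\UB_k$. The error floors are
\[
F_t=\sum_{s=t}^T\varepsilon_s+\sum_{s=t}^{T-1}\delta_s,\qquad F=F_1 .
\]
For $2\le t\le T$, we record the error and the gain of the model at the trial point, and the excess of the error over the floor before and after the cut:
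\begin{align*}
e_t^k&=(\Q_t-\Q_t^{k-1})(x_{t-1}^k), & \Delta_t^k&=(\Q_t^k-\Q_t^{k-1})(x_{t-1}^k),\\
u_t^k&=(e_t^k-F_t)_+, & v_t^k&=(e_t^k-\Delta_t^k-F_t)_+ .
\end{align*}
Note that $0\le u_t^k-v_t^k\le\Delta_t^k$. Put $u_{T+1}^k=0$ and $r_k=\max_{2\le t\le T}\E_ku_t^k$. Thus $r_k$ is the largest mean excess of a model error over its floor, at the states of the current policy.

\begin{lemma}\label{step}
Under (H1)--(H3), for $k\ge1$ and $2\le t\le T$,
\begin{align}
\E_kv_t^k&\le\E_ku_{t+1}^k,\label{s1}\\
\Q^*-\LB_k&\le F+r_k,\label{s2}\\
\UB_k-\LB_k&\le F+\delta_T+\sum_{s=2}^T\E_k\Delta_s^k.\label{s3}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu$ be the sampled node of stage $t-1$. By \eqref{cut}, the inequality $\underline\Q_t^k\ge\underline\Q_t^{k-1}$, and Step 2,
\begin{equation}\label{bell}
\Q_t^{k-1}(x_\nu^k)+\Delta_t^k\ge\sum_{\mu\in C(\nu)}p_\mu\big[\ip{c_\mu}{z_\mu^k}+\Q_{t+1}^{k-1}(x_\mu^k)\big]-\delta_t-\varepsilon_t .
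\end{equation}
By feasibility, $\Q_t(x_\nu^k)\le\sum_\mu p_\mu[\ip{c_\mu}{z_\mu^k}+\Q_{t+1}(x_\mu^k)]$. For $t<T$, subtraction gives
\[
e_t^k-\Delta_t^k-F_t\le\sum_{\mu\in C(\nu)}p_\mu\big[(\Q_{t+1}-\Q_{t+1}^{k-1})(x_\mu^k)-F_{t+1}\big].
\]
Taking positive parts and using (H3), we get \eqref{s1}. For $t=T$, \eqref{cut} gives $v_T^k=0$.

At the first stage,
\begin{equation}\label{first}
\ip{c_1}{z_1^k}+\Q_2^{k-1}(x_1^k)\le\LB_k+\delta_1 .
\end{equation}
Hence $\Q^*\le\LB_k+\delta_1+e_2^k\le\LB_k+F+u_2^k$. This proves \eqref{s2}, since $u_2^k$ is $\mathcal F_{k-1}$-measurable. Finally, apply $\E_k$ to \eqref{bell}, sum over $t$, and use \eqref{first}. The model values telescope, as in \cite{EMGM,Lec}, and \eqref{s3} remains.
\end{proof}

\begin{thm}[Convergence to the floor with arbitrary approximate solutions]\label{limit}
Under (H1)--(H3), almost surely:
\begin{itemize}
\item[(i)] $\varlimsup_k(\Q_t-\Q_t^{k-1})(x_\nu^k)\le F_t$ for $2\le t\le T$ and every node $\nu$ of stage $t-1$;
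\item[(ii)] $\varlimsup_k(\UB_k-\LB_k)\le F+\delta_T$;
\item[(iii)] $\lim_k\LB_k\ge\Q^*-F$.
\end{itemize}
\end{thm}

\begin{proof}
Fix a sample path and one of the polytopes that make up $\X_{t-1}$. On it, $\sup_k\Q_t^k$ is finite, convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous \cite{GKR}. The limit is therefore continuous, and the convergence is uniform by Dini's theorem. Hence $\Delta_t^k\to0$ on every path.

The variables $W_l=\sup_{k\ge l}\Delta_t^k$ are bounded by $\max_{\X_{t-1}}(\Q_t-\Q_t^0)$. By L\'evy's upward theorem, $\varlimsup_k\E_k\Delta_t^k\le\lim_k\E_kW_l=W_l$ almost surely. Letting $l\to\infty$ shows that $\E_k\Delta_t^k\to0$, and (ii) follows from \eqref{s3}.

From $u_t^k\le v_t^k+\Delta_t^k$ and \eqref{s1} we get $r_k\le\sum_t\E_k\Delta_t^k\to0$. This gives (i), because every node has positive probability, and (iii), by \eqref{s2}.
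\end{proof}

For rates we need bounds on the size of the problem:
\begin{itemize}
\item[(H4)] For $2\le t\le T$, the set $\X_{t-1}$ has diameter at most $D$, and $\Q_t$ agrees on it with a convex $L$-Lipschitz function on $\R^n$. The functions $\Q_t^0$ and $\C_t^k$ are $L$-Lipschitz.
\end{itemize}
In the setting of \cite{G18} this holds for some $L$ and $D$, since $\Q_t$ is polyhedral and basic dual solutions can produce only finitely many cuts. Define
\[
N_{\rm low}(\eta)=\#\{k:r_k>\eta\},\qquad N_{\rm gap}(\eta)=\#\{k:\UB_k-\LB_k>F+\delta_T+\eta\}.
\]
By \eqref{s2} and the monotonicity of $\LB_k$, we have $\LB_k\ge\Q^*-F-\eta$ for all $k>N_{\rm low}(\eta)$. Also, at most $N_{\rm gap}(\eta)$ iterations have $\UB_k>\Q^*+F+\delta_T+\eta$.

\begin{thm}[Rates of convergence to the floor]\label{main}
Assume (H1)--(H4) and $0<\eta\le F\le TLD$. Let $\Lambda=TLD/\eta$ and $\sigma_p=\sum_{0\le j\le\log_2(32\Lambda)}2^{-jp/2}$. For an absolute constant $C$,
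\begin{align*}
\E N_{\rm low}(\eta)&\le C^n\,T\Lambda^{n/2}\big(\sigma_{n-1}\sqrt{F/\eta}+\sigma_{n-2}\big),\\
\E N_{\rm gap}(\eta)&\le C^n\,T\Lambda^{n/2}\big(F/\eta+\sigma_{n-2}\big).
\end{align*}
\end{thm}

We have $\sigma_p\le4$ for $p\ge1$, $\sigma_0=O(1+\log\Lambda)$ and $\sigma_{-1}=O(\sqrt\Lambda)$. So \eqref{rates} holds for $n\ge3$. For small $\eta$ it also holds when $n=2$, and its second bound holds when $n=1$.

\begin{proof}
Let $h=\eta/(8T)$. We single out the gains that are large compared with the remaining excess:
\[
Y_t^k=(u_t^k-v_t^k)\,\mathbf 1\{u_t^k-v_t^k>h+v_t^k/T\},\qquad
\widetilde Y_t^k=\Delta_t^k\,\mathbf 1\{\Delta_t^k>h+v_t^k/T\}.
\]
Then $Y_t^k\le\widetilde Y_t^k$ and
\[
u_t^k\le(1+1/T)v_t^k+h+Y_t^k,\qquad \Delta_t^k\le v_t^k/T+h+\widetilde Y_t^k .
\]
We iterate the first inequality using \eqref{s1} and $(1+1/T)^T\le3$, and then sum the second over $t$. This gives
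\[
r_k\le\frac{3\eta}8+3\sum_t\E_kY_t^k,\qquad
\sum_t\E_k\Delta_t^k\le r_k+\frac\eta8+\sum_t\E_k\widetilde Y_t^k\le\frac\eta2+4\sum_t\E_k\widetilde Y_t^k .
\]
An iteration counted by $N_{\rm low}(\eta)$ thus has $\sum_t\E_kY_t^k>\eta/8$. By \eqref{s3}, one counted by $N_{\rm gap}(\eta)$ has $\sum_t\E_k\widetilde Y_t^k>\eta/8$. Hence
\begin{equation}\label{reduce}
\E N_{\rm low}(\eta)\le1+\frac8\eta\sum_{t=2}^T\E\sum_{k\ge2}Y_t^k,\qquad
\E N_{\rm gap}(\eta)\le1+\frac8\eta\sum_{t=2}^T\E\sum_{k\ge2}\widetilde Y_t^k .
\end{equation}
We bound the sums over $k$ for a fixed stage $t$ and a fixed sample path.

Consider first the terms larger than $4LD$. For these, $\Delta_t^k>4LD$. Since $\Q_t^k-\Q_t^{k-1}$ is $2L$-Lipschitz, it is at least $\Delta_t^k/2$ on all of $\X_{t-1}$. The sum of these terms is therefore at most $2\gamma_t$, where $\gamma_t=\max_{\X_{t-1}}(\Q_t-\Q_t^1)$. By \eqref{cut} and (H4), $\gamma_t\le\varepsilon_t+\gamma_{t+1}+2LD$, with $\gamma_{T+1}=0$. So these terms add up to at most
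\[
2(F+2TLD)\le6\eta\Lambda\le6\eta\,\sigma_{n-2}\Lambda^{n/2}.
\]
The last step uses $\Lambda\ge1$ and, for $n=1$, $\sigma_{-1}\ge\sqrt\Lambda$.

Every other nonzero term lies in an interval $(d,2d]$ with $d=2^jh\le4LD$, that is, with $0\le j\le\log_2(32\Lambda)$. Fix $j$ and put $b=F_t+2^j\eta=F_t+8Td$. For a term in this interval, $\Delta_t^k>d$ and $v_t^k<2Td$. We apply Proposition \ref{layer} to any finite set of such iterations, with points $x_{t-1}^k$, values $w_k=\Q_t^{k-1}(x_{t-1}^k)$ and cuts $\C_t^k$. Condition (a) holds by (H4) and \eqref{cut}. Condition (c) holds because $\Delta_t^k>d$ and cuts stay in the model. The two sums differ only in condition (b).

If $Y_t^k\in(d,2d]$, then $0<u_t^k\le2(T+1)d$, so $F_t\le e_t^k\le b$. We may take $a=2^j\eta$. Since $LD/d=8\Lambda2^{-j}$, these terms add up to at most
\[
2C_0^n\sqrt{ab}\,(8\Lambda2^{-j})^{n/2}\le2C_0^n\,\eta\,\big(2^{j/2}\sqrt{F/\eta}+2^j\big)(8\Lambda2^{-j})^{n/2}.
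\]
If $\widetilde Y_t^k\in(d,2d]$, we only know that $0\le e_t^k\le F_t+v_t^k+\Delta_t^k\le b$. We take $a=b$, and these terms add up to at most
\[
2C_0^n\,\eta\,\big(F/\eta+2^j\big)(8\Lambda2^{-j})^{n/2}.
\]
Summing over $j$ and substituting in \eqref{reduce} completes the proof.
\end{proof}

\begin{rem}[Decreasing tolerances]
From any iteration $k_0$ on, a run is again a run of the algorithm, started from the current models. Both theorems therefore apply to the iterations after $k_0$, with any tolerances that are valid from then on. In particular, if the tolerances are deterministic sequences tending to zero, then $\UB_k-\LB_k\to0$ almost surely under (H1)--(H3) alone.
\end{rem}

\section{Worst-case instances}\label{worst}

In each instance we prescribe admissible answers of the solver. Convex piecewise affine costs are modelled with bounded local variables. All the cuts below are minorants on $\operatorname{conv}\X_{t-1}$. By Farkas' lemma, they come from feasible dual solutions once the redundant constraints $x_{t-1}\in\operatorname{conv}\X_{t-1}$ and $0\ge-1$ are added to stage $t$.

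We use two packing facts. By comparison of volumes, a ball of radius $R$ in $\R^m$ contains at least $(R/r)^m$ points at mutual distance at least $r$. Taking $m=n-1$, $R=1/2$, $r=\sqrt{2h}$ and lifting by $z\mapsto(z,\sqrt{1-\|z\|^2})$, we obtain at least $(8h)^{-(n-1)/2}$ unit vectors of $\R^n$ with
\begin{equation}\label{dirs}
0\le\ip\omega{\omega'}\le1-h\qquad(\omega\ne\omega').
\end{equation}

\begin{ex}[The floors are attained]
Take any tolerances, no randomness, and free decisions $x_t\in[0,1]$.

First let all costs vanish. Take $\Q_t^0(x)=\C_t^k(x)=-F_t-\delta_{t-1}x$ and $x_t^k=0$. Then $\underline\Q_t^k\equiv-F_t+\varepsilon_t$, so the run is admissible. Equality holds in parts (i) and (iii) of Theorem \ref{limit}.

Next let stage $t$ cost $\delta_tx_t+\varepsilon_tx_{t-1}$. Take $\Q_t^0=\C_t^k=0$ and $x_t^k=1$. This run is admissible, with $\LB_k=\Q^*=0$ and $\UB_k=F+\delta_T$.
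\end{ex}

\begin{ex}[The exponent $(n+1)/2$ with two deterministic stages]\label{two}
Let $T=2$, $x_1\in[-1,1]^n$, $\delta_1=\delta_2=0$ and $\varepsilon_2=F$, and let all costs vanish. Start from $\Q_2^0\equiv-F-2\eta$ and put $h=2\eta\sqrt n/F$. Choose unit vectors as in \eqref{dirs}, with $2h$ in place of $h$. For $\rho=1,1-h,1-2h,\dots$, as long as $\rho\ge1/2$, visit the points $\rho\omega$ one by one and return the cuts
\[
x\mapsto-F+\frac{F}{\sqrt n}\big(\ip\omega x-\rho\big).
\]
Each cut is nonpositive on the cube and has error $F$ at its trial point. At every later trial point it is at most $-F-2\eta$. All the trial points therefore minimize the current model, and $\LB_k=-F-2\eta$ for at least $(2h)^{-1}(16h)^{-(n-1)/2}$ iterations. This is of order $(F/\eta)^{(n+1)/2}$, on a problem that one exact cut would solve.
\end{ex}

The next theorem shows that the dependence on the other parameters in \eqref{rates} is also correct.

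\begin{thm}[Sharpness of the rates]\label{sharp}
There is an absolute constant $c>0$ with the following property. Let $T\ge4$, $L,D>0$ and $0<F\le LD/8$. Let $\eta>0$ be small enough in terms of $n,T,L,D,F$, and put $\Lambda=TLD/\eta$. Each statement below holds for some problem and some run satisfying (H1)--(H4), with $\delta_t=0$ for all $t$ and $\sum_t\varepsilon_t=F$.
\begin{itemize}
\item[(i)] For $n\ge1$: on every sample path, $\UB_k>\Q^*+F+\eta$ for all $k\le c^nT\Lambda^{n/2}F/\eta$.
\item[(ii)] For $n\ge2$: with probability at least $1/2$, $\LB_k<\Q^*-F-\eta$ for all $k\le c^nT\Lambda^{n/2}\sqrt{F/\eta}$.
\end{itemize}
\end{thm}

\begin{proof}
By rescaling states and costs we may assume $L=2$, $D=4$ and $F\le1$. Part (ii) is proved in the Appendix. For (i), we let the model of the last stage rise slowly, so that the earlier stages must keep relearning their cost-to-go functions.

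Put $h=3\eta/(T-3)$ and $m=\lfloor(2h)^{-n/2}/2\rfloor$. Let $\Xi$ consist of $2m$ points of the unit ball at mutual distance at least $\sqrt{2h}$. Set
\[
f_\zeta(x)=\ip\zeta x-\|\zeta\|^2/2-\gamma,\qquad f=\max_{\zeta\in\Xi}f_\zeta,
\]
where $\gamma$ is chosen so that $f$ has mean zero on $\Xi$. For distinct $\zeta,\zeta'\in\Xi$ we have $f_\zeta(\zeta)=f(\zeta)$ and $f_{\zeta'}(\zeta)\le f(\zeta)-h$.

Fix a unit vector $\omega$. Stage $1$ chooses $x_1=\alpha\omega$ and stage $T-1$ chooses $x_{T-1}=\beta\omega$, with $\alpha,\beta\in[0,1]$. The states $x_2,\dots,x_{T-2}$ are imposed by the noise, independently and uniformly on $\Xi$, and $x_T=0$. Stage $1$ costs nothing, stage $2$ costs $2F\ip\omega{x_1}$, each stage $3\le t\le T-1$ costs $f(x_{t-1})$, and stage $T$ costs $F\ip\omega{x_{T-1}}$. The decisions $(\alpha,\beta)$ have expected cost $2F\alpha+F\beta$, and $\Q^*=0$.

The only nonzero tolerance is $\varepsilon_T=F$. Take $\Q_2^0\equiv0$ and $\Q_T^0\equiv-F$, and take sufficiently negative constants for the other initial models. Let $K=\lfloor Fm/h\rfloor$ and $\theta_k=-F+kh/m$. At iteration $k\le K$, use
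\[
\alpha_k=\frac{3\eta/2-\theta_{k-1}}{2F},\qquad \beta_k=1+\frac{\theta_{k-1}}F,\qquad \C_T^k\equiv\theta_k .
\]
After iteration $K$, solve everything exactly. For small $\eta$, both $\alpha_k$ and $\beta_k$ lie in $[0,1]$. The choice $\beta_k$ is optimal because $\Q_T^{k-1}$ is constant. The cut is admissible because $\theta_k\le0$ and $F\beta_k-\theta_k\le F$. It remains to show that $\alpha_k$ is optimal.

Let $\mu_T^k=\theta_k$, and for $3\le t<T$ let $\mu_t^k$ be the mean of $\Q_t^k$ on $\Xi$. For such $t$, the exact cut at $\zeta$ is $f_\zeta+\mu_{t+1}^k$. We claim that
\begin{equation}\label{lag}
\mu_t^k\le\theta_k-(T-t)h/2\qquad(3\le t\le T,\ 1\le k\le K).
\end{equation}
This is true for $t=T$. If it is true for $t+1$, then
\[
\Q_t^k(\zeta)\le f(\zeta)+\theta_k-(T-t-1)h/2\qquad(\zeta\in\Xi).
\]
At least half of the points $\zeta$ were not trial points for $\Q_t$ in the last $m$ iterations. For these the bound improves by $h$: a cut made at another point loses $h$ at $\zeta$, and a cut made at an iteration $k'\le k-m$ has $\theta_{k'}\le\theta_k-h$. Averaging over $\Xi$ proves \eqref{lag}.

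By \eqref{lag} with $t=3$, every cut for $\Q_2$ made before iteration $k$ is at most $2F\alpha+\theta_{k-1}-3\eta/2$ at $\alpha\omega$. This expression vanishes at $\alpha_k$. Since $\Q_2^0\equiv0$, the choice $\alpha_k$ is optimal. Thus
\[
\UB_k=2F\alpha_k+F\beta_k=F+3\eta/2\qquad(k\le K).
\]
Finally $h\le12\eta/T$, so $K\ge c^nT\Lambda^{n/2}F/\eta$.
\end{proof}

\begin{rem}
Example \ref{two} and Theorem \ref{sharp}(i) use affine initial models, and only their last stage is inexact. They can be realized with basic solutions, as required in \cite{G18}. To do so, add the finitely many inexact cuts as redundant lower bounds on the cost of the last stage, and write each freely chosen state as a convex combination of the values used and the vertices of its domain. The instance for Theorem \ref{sharp}(ii) starts from polyhedral models, and we do not claim that its solutions are basic.
\end{rem}

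\section{Conclusion}

With bounded errors, the lower bound of inexact SDDP exceeds its error floor by more than $\eta$ during an order of $\eta^{-(n+1)/2}$ iterations in the worst case, for $n\ge2$. For the policy the order is $\eta^{-(n+2)/2}$. The difference has a geometric cause: only the cuts made in a thin layer near the floor can delay the lower bound, while cuts at any depth can delay the policy.

Our worst case is taken over all admissible answers of the solver and all ways of dividing $F$ among the stages. We leave open the sharp dependence on $T$ when all stages have the same tolerances, and whether the answers of a particular solver lead to better rates.

\begin{thebibliography}{99}

\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, Economical convex coverings and applications, arXiv:2303.08349.

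\bibitem{BG} P. Barros and V. Guigues, Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations, arXiv:2606.10161.

\bibitem{BGLM} P. Barros, V. Guigues, J. Liang and R. D. C. Monteiro, Dimension-free complexity guarantees for dual dynamic programming, arXiv:2606.10203.

\bibitem{BM} J. Bourgain and V. D. Milman, New volume ratio properties for convex symmetric bodies in $\R^n$, \emph{Invent. Math.} 88 (1987), 319--340.

\bibitem{Dud} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.

\bibitem{EMGM} Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor, Tight regret bounds for model-based reinforcement learning with greedy policies, \emph{NeurIPS}, 2019.

\bibitem{FL} M. Forcier and V. Lecl\`ere, Trajectory following dynamic programming algorithms without finite support assumptions, \emph{J. Convex Anal.} 30 (2023), 951--999.

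\bibitem{FR} C. F\"ullner and S. Rebennack, Stochastic dual dynamic programming and its variants: a review, \emph{SIAM Rev.} 67 (2025), 415--539.

\bibitem{GKR} D. Gale, V. Klee and R. T. Rockafellar, Convex functions on convex polytopes, \emph{Proc. Amer. Math. Soc.} 19 (1968), 867--873.

\bibitem{G18} V. Guigues, Inexact cuts in deterministic and stochastic dual dynamic programming applied to linear optimization problems, arXiv:1801.04243.

\bibitem{G20} V. Guigues, Inexact cuts in stochastic dual dynamic programming, \emph{SIAM J. Optim.} 30 (2020), 407--438.

\bibitem{Lan} G. Lan, Complexity of stochastic dual dynamic programming, \emph{Math. Program.} 191 (2022); arXiv:1912.07702.

\bibitem{Lec} V. Lecl\`ere, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713.

\bibitem{PP} M. V. F. Pereira and L. M. V. G. Pinto, Multi-stage stochastic optimization applied to energy planning, \emph{Math. Program.} 52 (1991), 359--375.

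\bibitem{PG} A. B. Philpott and Z. Guan, On the convergence of stochastic dual dynamic programming and related methods, \emph{Oper. Res. Lett.} 36 (2008), 450--455.

\bibitem{RS} C. A. Rogers and G. C. Shephard, The difference body of a convex body, \emph{Arch. Math.} 8 (1957), 220--233.

\bibitem{ZPR} G. Zakeri, A. B. Philpott and D. M. Ryan, Inexact cuts in Benders decomposition, \emph{SIAM J. Optim.} 10 (2000), 643--657.

\bibitem{ZS} S. Zhang and X. A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, \emph{Math. Program.} 196 (2022), 935--985.

\end{thebibliography}

\section*{Appendix}

\textbf{Proof of Theorem \ref{sharp}(ii).} Recall that $L=2$, $D=4$ and $F\le1$. The last stage will return tilted cuts that move slowly inwards, as in Example \ref{two}. Each middle stage passes these cuts backwards, and loses $h/2$ beyond its tolerance because half of its information is out of date.

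\medskip
\textbf{Parameters.} Put
\[
h=\frac{5\eta}{T-3},\qquad w=\frac{\sqrt F}{20},\qquad M=\Big\lfloor\frac1{10w}\Big\rfloor,\qquad J=\Big\lceil\frac{\sqrt{T-3}}5\Big\rceil,\qquad p=\Big\lfloor\frac{(8h)^{-(n-1)/2}}2\Big\rfloor,
\]
\[
S=\lfloor w^2p/h\rfloor,\qquad m=p\lceil h^{-1/2}\rceil,\qquad \lambda=5h\lceil h^{-1/2}\rceil .
\]
Let $\Omega$ be a set of $2p$ unit vectors satisfying \eqref{dirs}. The backward tolerances are
\[
\varepsilon_2=0,\qquad \varepsilon_t=\lambda-h/2\quad(3\le t<T),\qquad \varepsilon_T=E:=F-(T-3)(\lambda-h/2).
\]
They add up to $F$. Take $\eta$ so small that $E\ge4w^2$ and $2hJ^2\le w^2$, and set
\[
G=E+(T-3)(\lambda-h/4)=F+5\eta/4 .
\]

\medskip
\textbf{A family of lines.} For $1\le i\le M$ let
\[
a_i=1+(10i-5)w,\qquad I_i=[a_i-w,a_i+w]\subset[1,2],\qquad q_i(\rho)=a_i\rho-\frac{a_i^2}2=\frac{\rho^2-(\rho-a_i)^2}2 .
\]
For $0\le j<J$ and $-p\le s\le S$ define
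\[
\ell_{ijs}(\rho)=q_i(\rho)-E+\Big(1+\frac jJ\Big)\Big(w(\rho-a_i)+\frac{sh}p\Big)-hj^2,\qquad
\rho_{ijs}=a_i+\frac{2hJj-sh/p}{w}.
\]
All these lines have slopes in $[1,2]$. We have $|sh/p|\le w^2$, and $\rho_{ijs}\in I_i$ for $s\ge1$. On $I_i$,
\begin{equation}\label{cells}
\ell_{ijs}\le q_i-E+4w^2\le q_i,\qquad \ell_{i'j's'}\le q_i-E-h\quad(i'\ne i).
\end{equation}
To see the second bound, let $\rho\in I_i$ and $u=|\rho-a_{i'}|\ge9w$. Then
\[
\ell_{i'j's'}(\rho)-q_i(\rho)+E\le w^2/2-u^2/2+2w(u+w)\le-20w^2\le-h .
\]

At $\rho=\rho_{ijs}$, substitution gives
\begin{equation}\label{subst}
\ell_{ij's'}(\rho)=q_i(\rho)-E+h(2Jj+j^2)-h(j-j')^2-\Big(1+\frac{j'}J\Big)\frac{(s-s')h}p .
\end{equation}
Moreover $2Jj+j^2\le3J(J-1)\le6(J-1)^2\le(T-3)/4$. Hence
\begin{equation}\label{height}
0\le\ell_{ijs}(\rho_{ijs})-q_i(\rho_{ijs})+E\le(T-3)h/4 .
\end{equation}
Fix $(i,j,s)$ with $s\ge1$. Call the line $\ell_{i'j's'}$ \emph{available} if $i'\ne i$ or $s'\le s$. By \eqref{cells}--\eqref{height} we have the following property.
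\begin{itemize}
\item[($*$)] At $\rho_{ijs}$, every available line is at most $\ell_{ijs}(\rho_{ijs})$. It is smaller by at least $h$ unless $(i',j')=(i,j)$ and $s-p<s'\le s$.
\end{itemize}

\medskip
\textbf{The problem.} Let $g$ be the maximum of all the $q_i$ and all the $\ell_{ijs}$. It is convex, increasing and $2$-Lipschitz, and $g=q_i$ on $I_i$ by \eqref{cells}. Let $N(x)=\max_{\omega\in\Omega}\ip\omega x$, and fix $\omega_2\in\Omega$.
\begin{itemize}
\item Stage $1$ sets $x_1=0$ at no cost.
\item Stage $2$ draws $i$ uniformly from $\{1,\dots,M\}$ and chooses $x_2=\rho\,\omega_2$, $\rho\in I_i$, at cost $-q_i(\rho)$.
\item Stage $t$, for $3\le t<T$, draws $\omega_t$ uniformly from $\Omega$ and chooses $x_t=r\omega_t$, $N(x_{t-1})\le r\le2$, at no cost.
\item Stage $T$ sets $x_T=0$ and costs $g(N(x_{T-1}))$.
\end{itemize}
On reachable states $\Q_t=g\circ N$ for $t\ge3$, and $\Q_2=\Q^*=0$. We start from the minorants
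\[
\Q_2^0\equiv-G,\qquad \Q_3^0(x)=\max_iq_i(\ip{\omega_2}x)-G,\qquad
\Q_t^0(x)=\max_{i,j,\omega}\ell_{i,j,-p}(\ip\omega x)-(T-t)\lambda\quad(t\ge4).
\]

\medskip
\textbf{The run.} Label the successive iterations at which $i$ is drawn by the pairs $(s,j)$, $1\le s\le S$, $0\le j<J$, in lexicographic order. At the iteration with label $(i,j,s)$, choose $x_t=\rho_{ijs}\,\omega_t$ for $2\le t<T$, and return
\begin{equation}\label{presc}
\C_2\equiv-G,\qquad \C_t(x)=\ell_{ijs}(\ip{\omega_{t-1}}x)-(T-t)\lambda\quad(3\le t\le T).
\end{equation}
The next label of each $i$ depends only on the past, so (H3) holds. If the labels run out or a prescribed cut is not admissible, continue from then on with exact solutions and exact $2$-Lipschitz cuts. Thus (H4) holds as well.

Let $K=\lfloor MJS/6\rfloor$. Let $\mathcal E$ be the event that, during the first $K$ iterations:
\begin{itemize}
\item no index $i$ is drawn $JS$ times;
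\item for all $i$, $j$ and $3\le t<T$, every element of $\Omega$ occurs as $\omega_t$ within any $m$ consecutive values of $s$ among the labels $(i,j,s)$ used.
\end{itemize}
The directions are independent of the indices $i$. A union bound gives
\[
1-\mathbb P(\mathcal E)\le M\binom K{JS}M^{-JS}+2pTMJS\Big(1-\frac1{2p}\Big)^m\le M2^{-JS}+2pTMJS\,e^{-1/(2\sqrt h)} .
\]
This tends to $0$ with $\eta$. We check by induction on the iteration that, on $\mathcal E$, the prescription is admissible for $K$ iterations. Let $(i,j,s)$ be the current label, and write $\ell=\ell_{ijs}$ and $\rho=\rho_{ijs}$. All lines used so far, including the initial and current ones, are available.

\smallskip
\emph{Stage $2$.} By ($*$) and \eqref{height}, every cut for $\Q_3$ is at most $\ell(\rho)-(T-3)\lambda\le q_i(\rho)-G$ at $\rho\omega_2$. The initial model equals $q_i-G$ on $I_i\omega_2$. So $\rho$ is optimal and the optimal value is $-G$, both before and after the update. The same argument applies to every other index $i$ with its next label. Hence the policy is optimal at stage $2$ and $\C_2$ is exact.

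\smallskip
\emph{Stages $3\le t<T$, forward pass.} By \eqref{dirs} and the positivity of the slopes, the models are nondecreasing along the rays $r\mapsto r\omega$, $\omega\in\Omega$. So $r=N(x_{t-1})$ is optimal.

\smallskip
\emph{Stage $T$, backward pass.} The cut is valid since $\ell\le g$ and $g$ is increasing. Its error is $q_i(\rho)-\ell(\rho)\le E$, by \eqref{height}.

\smallskip
\emph{Stages $3\le t<T$, backward pass.} Choose a set $\Omega'\subset\Omega$ of $p$ directions that did not occur as $\omega_t$ at the labels $(i,j,s')$ with $s-p<s'\le s$. For the realization $\omega$ we use the function $\C_t-h/2$ if $\omega\in\Omega'$, and $\C_t+h/2$ otherwise. Their mean is $\C_t$.

These functions are minorants. Indeed, on $\mathcal E$, for each $\omega$ the model $\Q_{t+1}^k$ contains a piece $\ell_{ijs'}(\ip\omega\cdot)-(T-t-1)\lambda$ with $0\le s-s'\le2m$; when $s<m$ we take $s'=-p$. Since $\ell_{ijs'}\ge\ell-4mh/p\ge\ell-\lambda+h$ and the lines are increasing,
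\[
\underline{\mathfrak Q}_t^k(x,\omega)\ge\ell(N(x))-(T-t)\lambda+h\ge\C_t(x)+h .
\]

They are also accurate enough. We have $\underline{\mathfrak Q}_t^k(x_{t-1},\omega)=\Q_{t+1}^k(\rho\omega)$. Each piece of this model takes a value $\ell'(\rho\ip{\omega'}\omega)-(T-t-1)\lambda$ at $\rho\omega$, with $\ell'$ available. By ($*$), this value is at most $\C_t(x_{t-1})+\lambda$.

For $\omega\in\Omega'$ it is smaller by at least $h$. If $\omega'=\omega$, this follows from ($*$) and the choice of $\Omega'$. If $\omega'\ne\omega$, it follows from \eqref{dirs}, because $\rho\ge1$ and $\ell'$ has slope at least $1$. The error is therefore at most $\lambda-h/2=\varepsilon_t$ for every realization.

\medskip
\textbf{Number of iterations.} On $\mathcal E$ we have $\LB_k=-G<\Q^*-F-\eta$ for all $k\le K$. For small $\eta$, $M\ge1/(20w)$, $J\ge\sqrt T/10$ and $h\le20\eta/T$. So, for absolute constants $c_1,c>0$,
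\[
K\ge c_1\sqrt T\,\frac{wp}h\ge c^n\,T\Lambda^{n/2}\sqrt{F/\eta}.
\]
This completes the proof. \qed

\end{document}
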